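# Learning Markov Jump Systems When Noise and Switching Need Not Be Independent

Claude

*Autonomous unpublished manuscript*

**Abstract— Existing guarantees for learning a Markov jump linear system (MJLS) assume that noise and switching are independent. We ask which guarantees hold uniformly on the product of a set of noise paths and a set of switching paths. Such guarantees survive any dependence between the two. Switched least squares is consistent on no product set of positive measure. For generic systems, what other methods can achieve is decided by the kernel of the transition matrix $H$. If $H$ is nonsingular, bounded probing gives identification error $\mathcal O(\sqrt{\log\log T/T})$ or, with a different schedule, pseudo-regret $\mathcal O(\sqrt{T\log\log T})$. If $H$ is singular with positive entries, the closed loops are uniformly stable, and the state stays at the scale of the noise, the optimal pseudo-regret is linear when some null vector has a zero entry. Otherwise it lies between $T/\log^2T$ and $T/\log T$, and it has order exactly $T/\log T$ for almost every null vector when there are at least three modes.**

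## I. Introduction

An MJLS is driven by two random inputs, a noise process and a Markov chain of modes. In applications the two may have a common cause: a storm both disturbs a plant and breaks its communication link. The law of each input may then be known while their joint law is not.

Sayedana, Afshari, Caines and Mahajan [1] place the two inputs on separate spaces $\Omega_1$ and $\Omega_2$. They state an $\mathcal O(\sqrt T\log T)$ regret bound relative to a product set $\mathcal A_0\times\Omega_2$, on which all learned gains are assumed to be stabilizing. A product of two sets of high probability has high probability under *every* joint law with the given marginals. This raises the question studied here: which learning guarantees can hold on product sets?

Under independence, switched least squares converges almost surely at rate $\mathcal O(\sqrt{\log T/T})$ [1], [2]. Square-root regret holds with high probability for MJLS [3] and almost surely for systems without switching [4], up to logarithmic factors. In econometrics, dependence between regimes and noise is treated through parametric models [5], [6]. It is observed in [5] that the lagged regime is an instrument if it is exogenous and the regimes are serially dependent. Our condition on $H$ is related to this observation and to the rank condition for discrete instruments [7]. We do not model the dependence, however, and a mode may depend on the entire noise path, including its future. We know of no earlier rates or lower bounds for MJLS in this setting.

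Several of our tools have precedents. Confidence sets defined by residual averages appear in [8], and the use of extreme regressor values goes back to [9]. Our excitation lemma is in the spirit of [10]. The lower bounds combine Le Cam's two-point method with Gaussian couplings. Liu, Sah and Sawhney [11] constructed Gaussian-preserving walks with steps $\{0,\pm1\}$ and $\{\pm1,2\}$, and noted a parity obstruction for steps $\pm1$; see [12] for related results. We need general steps with prescribed probabilities.

### A. Contributions

- We show that every product set of positive measure contains a point at which switched least squares is inconsistent.
- For nonsingular $H$, we give a certainty equivalence algorithm whose bounds need neither independence nor an assumption that the learned gains stabilize the system.
- For singular $H$, we prove lower bounds for all policies and estimators. For almost every null vector with at least three modes, they match our upper bounds.
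- We determine how much a policy gains for singular $H$ by driving the state to large peaks.

### B. Organization

Sections II and III set up the problem. Section IV treats least squares and Section V describes the algorithm. Section VI states the main results and Section VII concludes. Proofs are in the appendices.

### C. Notation

We use Euclidean and spectral norms. The norm of a family indexed by modes is the largest norm of its members. The vectors $e_i$ form the standard basis, and $\operatorname{avg}_I$ is the average over $t\in I$. Positive constants $c,C$ may change from line to line.

## II. Background on Markov Jump Linear Systems

### A. Model and stability

From a fixed initial state $(x_1,s_1)$, the system evolves as
$$x_{t+1}=A_{s_t}x_t+B_{s_t}u_t+w_t=\theta_{s_t}z_t+w_t, \tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $\theta_s=[A_s,B_s]$ and $z_t=(x_t,u_t)$. The $w_t$ are i.i.d. $\mathcal N(0,I)$. The modes $s_t\in\mathcal S=\{1,\dots,d\}$, $d\ge2$, form an irreducible aperiodic chain with transition matrix $H$ and stationary law $\rho$.

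For a gain $K=\{K_s\}$, put $F_s=A_s-B_sK_s$. The gain is *stabilizing* if $\mathbb E\|F_{s_j}\cdots F_{s_1}\|^2\le C\zeta^j$ for some $\zeta<1$ and every initial mode. This is mean square stability [13, Theorem 3.9]. The gain is *uniformly stabilizing* if the bound holds for every mode sequence, without the expectation.

### B. Optimal control

The per-step cost is $x^\intercal Q_sx+u^\intercal R_su$, with $Q_s,R_s\succ0$. Let $\Theta$ be the open set of parameters that admit a stabilizing gain. For $\theta\in\Theta$, the equations
$$P_s=Q_s+A_s^\intercal\bar P_s(A_s-B_sL^\theta_s),\qquad L_s^\theta=(R_s+B_s^\intercal\bar P_sB_s)^{-1}B_s^\intercal\bar P_sA_s,$$
with $\bar P_s=\sum_{s'}H_{ss'}P_{s'}$, have a unique solution for which $L^\theta$ is stabilizing. Under independence, $u_t=-L^\theta_{s_t}x_t$ minimizes the average cost [13, Ch. 4].

The linearization of these equations in $P$ is the identity minus a stable Lyapunov operator. By the implicit function theorem, $\theta\mapsto L^\theta$ is therefore real analytic.

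## III. The Learning Problem

### A. Guarantees on rectangles

The agent knows $H,Q,R$. A policy chooses $u_t$ as a measurable function of $(x_{1:t},s_{1:t},\xi_{1:t})$, where the $\xi_t\sim\mathcal N(0,I_m)$ are i.i.d. and independent of the noise. An estimator $\hat\theta_T$ is a measurable function of $(x_{1:T+1},s_{1:T},\xi_{1:T})$.

As in [1], let $\omega_1=(w_t,\xi_t)_{t\ge1}$ have law $\mu_1$, let $\omega_2=(s_t)_{t\ge1}$ have law $\mu_2$, and put $\mu=\mu_1\otimes\mu_2$.

**Definition 1.** A *rectangle* is a measurable set $D=D_1\times D_2\subseteq\Omega_1\times\Omega_2$. It is *positive* if $\mu(D)>0$. A bound $Y_T=\mathcal O(a_T)$ holds *rectangularly* if there are rectangles $D$ of measure arbitrarily close to one with $\limsup_T\sup_DY_T/a_T<\infty$.

Any coupling of $\mu_1$ and $\mu_2$ gives $D$ probability at least $\mu_1(D_1)+\mu_2(D_2)-1$. Hence a rectangular bound holds almost surely under every coupling.

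### B. Regret definition

We measure control performance by the *pseudo-regret*
$$\mathcal E_T=\sum_{t=1}^T(u_t+L^\theta_{s_t}x_t)^\intercal(R_{s_t}+B_{s_t}^\intercal\bar P_{s_t}B_{s_t})(u_t+L^\theta_{s_t}x_t).$$
This is the nonnegative term obtained by completing squares, and it gives the leading terms of the regret decomposition in [1, Theorem 2]. We use it in place of the signed cost difference because $L^\theta$ need not be optimal under other couplings.

### C. Tame policies

For $\gamma\in(0,1)$, let $V_1=1$ and $V_{t+1}=\gamma V_t+1+\|w_t\|+\|\xi_t\|$. Then $V_t=\mathcal O(\sqrt{\log t})$, $\mu_1$-a.s.

**Definition 2.** A policy is *tame* on $D$ if, for some $C$ and $\gamma$, we have $\|x_t\|\le CV_t$ on $D$ for all $t$.

For example, a uniformly stabilizing gain with bounded probing, or with Gaussian probing of bounded variance, is tame.

## IV. Switched Least Squares on Rectangles

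**Assumption 1.** The agent knows a stabilizing gain $\bar L$.

**Proposition 1.** *Let $u_t=-\bar L_{s_t}x_t+\sigma\xi_t$ with $\sigma>0$, and let $\hat\theta_T$ minimize $\sum_{t\le T}\|x_{t+1}-\vartheta_{s_t}z_t\|^2$ over $\vartheta$. Every positive rectangle contains a point at which $\liminf_T\|\hat\theta_T-\theta\|>0$.*

The proof is in Appendix II. Thus the null set excluded by almost sure consistency meets every positive rectangle, and a different estimator is needed.

## V. A Certainty Equivalence Based Learning Algorithm

### A. Episodes and probing

Let $p=dm(nd+1)$, and number the pairs $(s,i)\in\mathcal S\times\{1,\dots,m\}$ from $0$ to $dm-1$. If $(s,i)$ has number $j$, put $r_t(s)=e_i$ for $t\equiv j(nd+1)\pmod p$. All other $r_t(s)$ are zero.

For $k\ge k_*\ge2$, fix multiples $N_k$ of $p$ with $2^{k/2}\le N_k\le2^{k-2}$ and $N_k\le N_{k+1}\le4N_k$. Episode $k$ is the interval $[2^k,2^{k+1})$. Its first $N_k$ steps form the *quiet window* $J_k$, and the next $N_k$ form the *probing window* $I_k$. Let $I_{k,a}=\{t\in I_k:t\equiv a\pmod p\}$.

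### B. The system identification algorithm

Put $w_t^\vartheta=x_{t+1}-\vartheta_{s_t}z_t$, $\epsilon_k=2\sqrt{np\log k/N_k}$ and $\lambda_k=\frac12\sqrt{\log N_k}$. Let $\mathcal C_k$ be the closed convex set of all $\vartheta$ satisfying
$$\|\operatorname{avg}_{I_{k,a}}w_t^\vartheta\|\le\epsilon_k,\qquad a=1,\dots,p, \tag{2}$$
$$\operatorname{avg}_{J_k}\exp\big(\lambda_ke_i^\intercal w^\vartheta_{t-1}-\tfrac12\lambda_k^2+\tfrac18\|w^\vartheta_t\|^2\big)\le2^{n+1},\qquad i=1,\dots,n. \tag{3}$$
Neither test sorts the data by mode. Since $w^\theta_t=w_t$, the event $\{\theta\in\mathcal C_k\}$ depends on $\omega_1$ alone.

**Algorithm 1.** Use $\bar L$ before time $2^{k_*}$ and set $M_{k_*}=1$. In episode $k$:

1. Apply $u_t=-\bar L_{s_t}x_t$ on $J_k$, and $u_t=-\bar L_{s_t}x_t+M_kr_t(s_t)$ on $I_k$.
2. Let $\delta_k=\epsilon_k$ if $H$ is nonsingular, and $\delta_k=(\log M_k)/\lambda_k$ otherwise. Call the episode *certified* if $\mathcal C_k$ is nonempty with diameter at most $\delta_k$.
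3. Set $M_{k+1}=M_k$ if the episode is certified, and $M_{k+1}=M_k+1$ if not.
4. Let $k'$ be the latest certified episode in $[k/2,k]$, and let $\hat\theta^{(k)}$ be the point of $\mathcal C_{k'}$ of least Frobenius norm. If there is no such episode, put $\hat\theta^{(k)}=0$.
5. For the rest of the episode, use the gain $L^{\hat\theta^{(k)}}$ if $k'$ exists and this gain is defined and has norm at most $k$. Otherwise use $\bar L$.

The estimate $\hat\theta_T$ is the most recent $\hat\theta^{(k)}$.

## VI. The Main Results

Call $v\ne0$ a *null vector* if $Hv=0$. We distinguish three types of transition matrix.

- **Type I:** $H$ is nonsingular.
- **Type II:** $H$ is singular and no null vector has a zero entry. The kernel is then a line.
- **Type III:** Some null vector has a zero entry.

I.i.d. switching is of type II with two modes, and of type III with three or more.

### A. Upper bounds

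Define $\mathbf A=(H^\intercal\otimes I_n)\operatorname{diag}(A_1,\dots,A_d)$ and $\mathbf B=(H^\intercal\otimes I_n)\operatorname{diag}(B_1,\dots,B_d)$. These matrices propagate the mean of $e_{s_t}\otimes x_t$ over the switching.

**Assumption 2.** The reachable subspace of $(\mathbf A,\mathbf B)$ is all of $\operatorname{range}(H^\intercal)\otimes\mathbb R^n$.

**Assumption 3.** Both $\bar L$ and $L^\theta$ are uniformly stabilizing.

Assumption 2 is generic for types I and II (Proposition 2). Assumption 3 is used only where stated.

**Theorem 1.** *Under Assumption 1, Algorithm 1 has the following properties.*

*(a) For $\mu_1$-almost every $\omega_1$, there is an episode after which all gains used are stabilizing, simultaneously for all $\omega_2$.*

*(b) Let $H$ be of type I and let Assumption 2 hold. Then, rectangularly, $M_k=\mathcal O(1)$ and $\|\hat\theta^{(k)}-\theta\|=\mathcal O(\sqrt{\log k/N_k})$. Moreover, rectangularly,*
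$$\|\hat\theta_T-\theta\|=\mathcal O\big(\sqrt{\log\log T/T}\big)\ \text{ if }N_k\asymp2^k,$$
$$\mathcal E_T=\mathcal O\big(\sqrt{T\log\log T}\big)\ \text{ if }N_k\asymp\sqrt{2^k\log k}.$$

*(c) Let $H$ be of type II, let Assumptions 2 and 3 hold, and let $N_k\asymp\sqrt{2^k\log k}$. Then, rectangularly, $M_k=\mathcal O(1)$,*
$$\|\hat\theta_T-\theta\|=\mathcal O(1/\sqrt{\log T})\qquad\text{and}\qquad\mathcal E_T=\mathcal O(T/\log T).$$

*Under Assumption 3, the algorithm is tame on the rectangles in (b) and (c).*

The proof is in Appendix III.

### B. Lower bounds

The agent can make $x_t$ depend on $s_{t-1}$, but not on $s_t$. An error in $\{A_s\}$ therefore enters its probing averages only after multiplication by $H$. We now show that errors in the kernel can be hidden in the noise.

Fix a null vector $v$ with $\max_s|v_s|=1$, and consider any line of parameters
$$\theta^\tau_s=[A_s+\tau v_sI,\ B_s],\qquad\tau\in\mathbb R.$$
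Call $\theta^\tau$ *regular* if it lies in $\Theta$ and $dL^{\theta^\tau}/d\tau\ne0$.

Call $v$ *Diophantine* if there are three modes, labelled $1,2,3$, with $v_1\ne v_2$ and
$$\operatorname{dist}\Big(j\,\frac{v_3-v_1}{v_2-v_1},\mathbb Z\Big)\ge cj^{-3/2}\quad\text{for all }j\ge1.$$
For $d\ge3$, almost every $v$ is Diophantine, by the Borel–Cantelli lemma.

**Theorem 2.** *Fix any policy and estimator, and a nondecreasing positive sequence $X_t\to\infty$ with $X_{t+1}\le2X_t$. Consider positive rectangles $D$ in one of the following settings, with true parameter $\theta^\tau$.*

*(a) $\sup_t\sup_D\|x_t\|/X_t<\infty$. Put $\psi_T=1/(X_T\sqrt{\log T})$.*

*(b) The same state bound holds, $H$ has positive entries, and $v$ is Diophantine. Put $\psi_T=1/X_T$.*

*(c) The policy is tame on $D$, $H$ has positive entries, and $v$ has a zero entry. Put $\psi_T=1$.*

*For all but countably many $\tau$, every such $D$ satisfies*
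$$\limsup_{T\to\infty}\ \sup_D\frac{\|\hat\theta_T-\theta^\tau\|}{\psi_T}>0 \tag{4}$$
*and, if $\theta^\tau$ is regular,*
$$\limsup_{T\to\infty}\ \sup_D\frac{\mathcal E_T}{T\psi_T^2}>0. \tag{5}$$

The proof is in Appendix IV. The agent may know everything except the scalar $\tau$.

**Proposition 2.** *If $H$ is of type I, of type II, or of rank one, Assumption 2 holds for almost every $\theta$. For every null vector $v$, almost every $\theta\in\Theta$ is regular.*

The proof is in Appendix II. Consequently, no method beats (4) or (5) throughout an open subset of $\Theta$.

For a tame policy, we may shrink $D_1$ and take $X_t=\sqrt{\log(t+2)}$. For $H$ with positive entries and generic systems satisfying Assumptions 1 and 3, the best rectangular rates of tame policies are therefore as follows.

| Transition matrix | Identification error | Pseudo-regret |
|---|---|---|
| Type I | $\mathcal O(\sqrt{\log\log T/T})$ | $\mathcal O(\sqrt{T\log\log T})$ |
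| Type II, Diophantine $v$ | order $1/\sqrt{\log T}$ | order $T/\log T$ |
| Type II, any $v$ | between $1/\log T$ and $1/\sqrt{\log T}$ | between $T/\log^2T$ and $T/\log T$ |
| Type III | no convergence | order $T$ |

The pseudo-regret in the last row is attained by the constant gain $\bar L$.

### C. Policies with large peaks

**Theorem 3.** *Let Assumptions 1–3 hold, with $H$ of any type, and let $0<\alpha<1/4$. There is a policy and an estimator for which, rectangularly,*
$$\|x_t\|=\mathcal O(t^\alpha),\qquad\|\hat\theta_T-\theta\|=\mathcal O(T^{-\alpha}),\qquad\mathcal E_T=\mathcal O(T^{1-2\alpha}).$$

The proof is in Appendix V. For singular $H$, Theorem 2 shows that these rates are optimal up to logarithmic factors, and up to constants in setting (b). It also shows that pseudo-regret $T^{1/2+o(1)}$ requires peaks of size $T^{1/4-o(1)}$. For nonsingular $H$, under Assumption 3, peaks of size $\sqrt{\log T}$ suffice.

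## VII. Conclusion and Future Directions

For generic systems, independence of noise and switching can be dropped with no loss in the known learning exponents when $H$ is nonsingular. When $H$ is singular, polynomial rates on rectangles require polynomially large states.

A logarithmic gap remains for type II matrices whose null vector is not Diophantine, which includes the two-mode case. We have not proved lower bounds for type I, treated non-Gaussian noise, or studied the cost of computing the diameter of $\mathcal C_k$.

## Appendix I: Preliminary Lemmas

Call a sequence of deterministic finite sets of times $I^{(k)}$ *growing* if $\sum_k|I^{(k)}|^{-c}<\infty$ for every $c>0$.

**Lemma 1.** *Let $Y_t=\sum_{j=0}^{t-1}Y_{t,j}$, where $Y_{t,j}$ is a function of $s_{t-j:t}$ with $|Y_{t,j}|\le K^{j+1}$ and $\mathbb E|Y_{t,j}|\le K\beta^j$, for some $K>1>\beta$. Along any growing sequence, $\operatorname{avg}_{I^{(k)}}(Y_t-\mathbb EY_t)\to0$, $\mu_2$-a.s.*

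*Proof.* Geometric mixing gives $|\operatorname{Cov}(Y_{t,j},Y_{t',j})|\le CK^{2j+2}\beta_0^{(|t-t'|-j)_+}$ for some $\beta_0<1$. So the centered average of $Y_{t,j}$ over a set $I$ has $L^1$ norm at most
$$\min\{2K\beta^j,\ CK^{j+1}\sqrt{(j+1)/|I|}\}.$$
Sum over $j$, splitting at a small multiple of $\log|I|$. The result is at most $C|I|^{-c}$, which is summable along the sequence. ∎

Call a gain sequence *$(b,\eta)$-admissible* if it stays within $\eta$ of a sequence with values in $\{\bar L,L^\theta\}$ that changes at most once in any $b$ consecutive steps.

**Lemma 2.** *Under Assumption 1, there are $b$, $\eta>0$, $q>2$, $\gamma<1$ and functions $G_t(\omega_2)\ge1$ with the following properties.*

1. *For every admissible sequence, the closed-loop transition matrix from time $t-j$ to time $t$ has norm at most $G_t\gamma^j$. Every gain within $\eta$ of $L^\theta$ is stabilizing.*
2. *Along any growing sequence, the averages of $G_t^q$ are bounded $\mu_2$-a.s., and the averages of $V_t^{q'}$ are bounded $\mu_1$-a.s. for each $q'\ge1$.*
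3. *Under Assumption 3, $G_t$ is bounded by a constant.*

*Proof.* Let $\Psi_{t,j}(\omega_2)$ be the supremum of that norm over admissible sequences. For $\eta=0$ there are at most $2b$ admissible sequences of length $b$. Hence
$$\mathbb E[\Psi_{t,b}^2\mid s_{1:t-b}]\le2bC^2\zeta^b<1/2$$
for large $b$. There are finitely many mode words of length $b$, so by continuity $\mathbb E[\Psi_{t,b}^q\mid s_{1:t-b}]\le1/2$ for some $\eta>0$ and $q>2$.

Submultiplicativity gives $\mathbb E\Psi_{t,j}^q\le C2^{-j/b}$. Choose $\gamma<1$ with $\gamma^{-q}2^{-1/b}<1$, and put $G_t^q=\sum_{j=0}^{t-1}\gamma^{-qj}\Psi_{t,j}^q$. This proves property 1, and Lemma 1 applies to $G_t^q$.

By Jensen's inequality, $V_t^{q'}\le C+C\sum_{\ell<t}\gamma^{t-\ell}(\|w_\ell\|+\|\xi_\ell\|)^{q'}$. The sum of the right side over $I$ has mean and variance $\mathcal O(|I|)$. Chebyshev's inequality and Borel–Cantelli complete property 2.

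Under Assumption 3 we can choose $b,\eta$ so that $\Psi_{t,b}^q\le1/2$ always, which gives property 3. ∎

**Lemma 3.** *For each positive rectangle, there are a time $t_1$, a dyadic cube $U$ and a mode word $\mathbf s$ with*
$$\mu_1(D_1\mid(w,\xi)_{1:t_1}\in U)>0.9,\qquad\mu_2(D_2\mid s_{1:t_1}=\mathbf s)>0.9.$$

*Proof.* By Lévy's zero-one law, for all large $t_1$, the conditional probability of each $D_i$ given the first $t_1$ coordinates exceeds $0.95$ on a set of positive measure. Lebesgue differentiation along dyadic cubes gives $U$. ∎

## Appendix II: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Lemma 2 gives $\|x_t\|\le CG_tV_t$. By Hölder's inequality, $\sum_{t\le T}\|z_t\|^2=\mathcal O(T)$ at every point of a rectangle of full measure. The normal equations for mode $1$ are
$$\sum_{t\le T:\,s_t=1}w_tz_t^\intercal=(\hat\theta_{T,1}-\theta_1)\sum_{t\le T:\,s_t=1}z_tz_t^\intercal.$$
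At these times $\sigma\xi_t=[\bar L_1,I]z_t$. Put $a_t=(e_1^\intercal w_t)(e_1^\intercal\xi_t)$. It suffices to couple the two conditional laws of Lemma 3 so that, almost surely,
$$\liminf_T\frac1T\sum_{t\le T}a_t\mathbf 1\{s_t=1\}>0, \tag{6}$$
because any such coupling gives $D$ probability at least $0.8$.

Choose $\ell$ such that $H^\ell$ has positive entries. Draw the modes at times $t_1+2j\ell$ independently of $\omega_1$. Given these, the modes at the midpoints $t_1+(2j-1)\ell$ must be independent, and each must equal $1$ with a prescribed probability in $[c,1-c]$. At each midpoint, set $s_t=1$ exactly when $a_t$ lies in its upper tail of that probability. Draw the rest of $\omega_2$ from its conditional law using fresh randomness.

The midpoint terms of (6) have conditional mean at least some $c'>0$. The other $a_t$ with $t>t_1$ are centered and independent of $\omega_2$. The strong law gives (6). ∎

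*Proof of Proposition 2.* The reachable subspace always lies in $\operatorname{range}(H^\intercal)\otimes\mathbb R^n$. So Assumption 2 says that a matrix with polynomial entries attains this upper bound on its rank, and one example suffices.

Take $A_s=c_sA$ and $B_s=B$ with $(A,B)$ controllable, and put $E=\operatorname{diag}(c_s)$. Then $\mathbf A^j\mathbf B=(H^\intercal E)^jH^\intercal\otimes A^jB$. It is enough that $H^\intercal E$ be injective on $\operatorname{range}(H^\intercal)$. For type I or rank one, take $E=I$. For type II, the range is $v^\perp$ and $\ker H^\intercal$ is spanned by some $u$. Choose nonzero $c_s$ with $\sum_su_sv_s/c_s\ne0$, which is possible because no $v_s$ vanishes.

The set $\Theta$ is connected: scaling $\{A_s\}$ and a stabilizing gain by a factor in $[0,1]$ joins each point to the subspace $\{A=0\}\subset\Theta$. On that subspace,
$$dL_s/d\tau=v_s(R_s+B_s^\intercal\bar P_sB_s)^{-1}B_s^\intercal\bar P_s,$$
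which is nonzero when $v_sB_s\ne0$. The derivative is analytic on $\Theta$, so its zero set is null. ∎

## Appendix III: Proof of Theorem 1

Define the noise-free response to the probing signal by $y_1=0$ and
$$z_t^\circ=\big(y_t,\,-\bar L_{s_t}y_t+r_t(s_t)\big),\qquad y_{t+1}=\theta_{s_t}z_t^\circ.$$
It depends only on $\omega_2$. For $\Delta_s=[\Delta^A_s,\Delta^B_s]$, let
$$\mathcal K=\Big\{\Delta:\ \Delta^B=0,\ \textstyle\sum_{s'}H_{ss'}\Delta^A_{s'}=0\text{ for all }s\Big\}.$$

**Lemma 4.** *The limits $\Lambda_a\Delta=\lim_{t\to\infty,\,t\equiv a\ (\mathrm{mod}\ p)}\mathbb E[\Delta_{s_t}z^\circ_t]$ exist. Under Assumption 2, $\operatorname{dist}(\Delta,\mathcal K)\le C\max_a\|\Lambda_a\Delta\|$.*

*Proof.* The means of $e_{s_t}\otimes y_t$ and $e_{s_t}\otimes r_t(s_t)$ are the state and input of the linear system $(\mathbf F,\mathbf B)$, where $\mathbf F=\mathbf A-\mathbf B\operatorname{diag}(\bar L_s)$. Since $\bar L$ is stabilizing, $\mathbf F^j\to0$. The means therefore approach a $p$-periodic solution $(\bar y_t,\bar r_t)$. Its input consists of the impulses $\rho_se_s\otimes e_i$, separated by $nd$ zeros.

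Suppose that all $\Lambda_a\Delta$ vanish. Let $\phi^\intercal$ and $\chi^\intercal$ be corresponding rows of $[\Delta^A_s-\Delta^B_s\bar L_s]_{s\in\mathcal S}$ and $[\Delta^B_s]_{s\in\mathcal S}$. Then $\phi^\intercal\bar y_t+\chi^\intercal\bar r_t=0$ for all $t$.

Let $t$ be an impulse time. The preceding $nd$ equations give $\phi^\intercal\mathbf F^j\bar y_{t-nd}=0$ for $j<nd$, hence for all $j$ by Cayley–Hamilton. Thus $\phi^\intercal\mathbf F^j\bar y_t=0$ for all $j\ge0$. The following $nd$ equations give the same for $\bar y_{t+1}$. It follows that $\chi^\intercal\bar r_t=0$ and $\phi^\intercal\mathbf F^j\mathbf B\bar r_t=0$.

The impulses span $\mathbb R^{dm}$, so $\chi=0$ and $\phi$ annihilates the reachable subspace. Feedback does not change that subspace, so $\phi\in\ker H\otimes\mathbb R^n$. Hence the common kernel of the linear maps $\Lambda_a$ lies in $\mathcal K$, which implies the bound. ∎

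**Step 1: The rectangle.** For given $k$ and $i$, put
$$W_t=\exp(\lambda_ke_i^\intercal w_{t-1}-\lambda_k^2/2),\qquad Z_t=V_{t-1}+\|w_{t-1}-\lambda_ke_i\|+\|w_t\|.$$
We claim that, $\mu_1$-a.s., for all large $k$ and all $i$,
$$\theta\in\mathcal C_k,\qquad\operatorname{avg}_{J_k}W_t\ge\tfrac12,\qquad\operatorname{avg}_{J_k}W_tZ_t\le C. \tag{7}$$

The true noise violates (2) with probability at most $2np/k^2$. The sequences $W_t$ and $W_te^{\|w_t\|^2/8}$ are one-dependent, with means $1$ and $(4/3)^{n/2}$ and second moments $\mathcal O(N_k^{1/4})$.

Given the noise and randomization up to time $t-2$, the mean of $W_tZ_t$ is $V_{t-1}+2\mathbb E\|w_1\|$. The deviations from this conditional mean are orthogonal at lags of two or more, and have second moments $\mathcal O(N_k^{1/2})$. Chebyshev's inequality, Borel–Cantelli and Lemma 2 now give (7).

By Lemma 1, $\mu_2$-a.s.,
$$\max_a\sup_{\|\Delta\|\le1}\|\operatorname{avg}_{I_{k,a}}\Delta_{s_t}z_t^\circ-\Lambda_a\Delta\|\to0. \tag{8}$$
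We also use $V_t=\mathcal O(\sqrt{\log t})$ and the bounds of Lemma 2 for $G_t^q$ and $V_t^{2q/(q-2)}$, over $J_k$, $I_k$ and whole episodes.

Each of these statements concerns a single factor. By Egorov's theorem on each factor, they hold uniformly on a rectangle $D$ of measure arbitrarily close to one. The constants below are uniform on $D$ and do not depend on $M_k$.

**Step 2: The state.** Since $M_k\le k$, we have $\delta_k\to0$ uniformly. By (7), every late certified estimate is within $\delta_k$ of $\theta$, whatever $\omega_2$ is. Episode $k$ uses no estimate older than episode $k/2$. So after an episode determined by $\omega_1$, each gain is either $\bar L$ or within $\eta$ of $L^\theta$. This proves (a).

On $D$, the gain sequence is admissible after a fixed time. The state up to that time is bounded, since the noise, gains and probing are. Write $\nu_t$ for the probing input. Variation of constants gives
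$$\|x_t\|\le CG_t\Big(V_t+\sum_{\ell<t}\gamma^{t-\ell}\|\nu_\ell\|\Big). \tag{9}$$
There is no probing in the last $2^{k-2}$ steps before episode $k$. So, during $J_k$ and at the step before it,
$$\|z_t\|\le CG_tV_t. \tag{10}$$

On $I_k$, the contribution of the current probing to $x_t$ differs from $M_ky_t$ only by the terms of $M_ky_t$ generated before $I_k$. Therefore
$$\|z_t-M_kz_t^\circ\|\le CG_t\big(V_t+M_k\gamma^{t-\min I_k}\big),$$
and Cauchy–Schwarz gives
$$\operatorname{avg}_{I_k}\|z_t-M_kz^\circ_t\|\le C(1+M_k/\sqrt{N_k}). \tag{11}$$

**Step 3: The first test.** Let $\vartheta\in\mathcal C_k$ and $\Delta=\vartheta-\theta$, so that $w_t^\vartheta=w_t-\Delta_{s_t}z_t$. Both parameters satisfy (2), hence $\|\operatorname{avg}_{I_{k,a}}\Delta_{s_t}z_t\|\le2\epsilon_k$. By (8), (11) and Lemma 4,
$$\operatorname{dist}(\Delta,\mathcal K)\le\frac{C\epsilon_k}{M_k}+\Big(\frac C{M_k}+o(1)\Big)\|\Delta\|. \tag{12}$$
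For type I, $\mathcal K=\{0\}$. Once $k$ and $M_k$ exceed fixed thresholds, (12) gives $\|\Delta\|\le\epsilon_k/2$, and the episode is certified.

**Step 4: The second test.** For type II, $\mathcal K$ consists of the families $[v_sE,0]$ with $E\in\mathbb R^{n\times n}$, and every $v_s$ is nonzero. Suppose that $\|\Delta\|\ge1/\lambda_k$.

Since $\epsilon_k\lambda_k\to0$, inequality (12) makes $\operatorname{dist}(\Delta,\mathcal K)/\|\Delta\|$ as small as we wish when $k$ and $M_k$ are large. Choose a largest column of the matrix $E$ for the nearest point of $\mathcal K$. Its index $i$ satisfies
$$\|(\Delta_s^A-\Delta_s^B\bar L_s)e_i\|\ge c\|\Delta\|\quad\text{for every }s.$$

For $t\in J_k$, write $x_t=\lambda_ke_i+(w_{t-1}-\lambda_ke_i)+\theta_{s_{t-1}}z_{t-1}$. By (10) and the boundedness of $G_t$,
$$\|w_t^\vartheta\|\ge(c\lambda_k-CZ_t)\|\Delta\|-Z_t,\qquad e_i^\intercal w^\vartheta_{t-1}\ge e_i^\intercal w_{t-1}-CZ_t\|\Delta\|.$$
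Apply Jensen's inequality to (3), with probability weights proportional to $W_t$. By (7), for large $k$,
$$\tfrac18\big(\tfrac c2\lambda_k\|\Delta\|-C\big)_+^2-C\lambda_k\|\Delta\|\le(n+2)\log2.$$
Hence $\|\Delta\|\le C/\lambda_k$ throughout $\mathcal C_k$. Again the episode is certified once $k$ and $M_k$ exceed fixed thresholds.

**Step 5: The rates.** Each uncertified episode increases $M_k$ by one. In both cases, $M_k$ and the total number of uncertified episodes are therefore bounded by a constant $\bar M$ on $D$. For large $k$, one of the episodes $k-\bar M,\dots,k$ is certified. The error is thus $\mathcal O(\epsilon_k)$ for type I and $\mathcal O(k^{-1/2})$ for type II.

Now (9) gives $\|x_t\|\le CG_tV_t$ for all $t$, which is tameness under Assumption 3. By Hölder's inequality, the averages of $\|x_t\|^2$ over windows and episodes are bounded. Since $L^\theta$ is locally Lipschitz, episode $k$ contributes
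$$\mathcal O\big(N_k+2^k\|\hat\theta^{(k)}-\theta\|^2\big)$$
to the pseudo-regret. Summing over $k\le\log_2T$ completes the proof. ∎

## Appendix IV: Proof of Theorem 2

### A. Gaussian couplings

Let $\varphi$ be the standard normal density, and put $\kappa(\ell)=2\sum_{j\ge1}e^{-2\pi^2j^2/\ell^2}$, with $\kappa(0)=0$. In this subsection, $\beta$ is a distribution on $\mathcal S$ with $\sum_s\beta_sv_s=0$.

**Lemma 5.** *Let $\delta\ge0$ and $\kappa(2\delta)<1$. There are random variables $g,g'\sim\mathcal N(0,1)$ and $S\sim\beta$ with*
$$\mathbb P(g'\ne g+\delta v_S)\le\kappa(2\delta).$$
*If $v_{s_0}=0$ and $\beta_{s_0}\ge\kappa(2\delta)$ for some mode $s_0$, this probability can be made zero.*

*Proof.* The case $\delta=0$ is trivial. We first decompose $\varphi$ into uniform laws on intervals of a given length $\ell$. By Poisson summation,
$$\Sigma(x):=\ell\sum_{j\in\mathbb Z}\varphi(x-j\ell)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/\ell^2}\cos(2\pi jx/\ell). \tag{13}$$
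Let $x_0$ be the smallest minimizer of $\Sigma$ in $[-\ell,0]$, and define
$$\Gamma(x)=\begin{cases}\ell\sum_{j\ge0}\varphi(x-j\ell),&x\le x_0,\\ \Sigma(x_0)-\ell\sum_{j\ge1}\varphi(x+j\ell),&x\ge x_0.\end{cases}$$
This function is continuous and increases from $0$ to $\Sigma(x_0)\ge1-\kappa(\ell)$. Direct substitution gives
$$\varphi(x)=\frac{\Gamma(x)-\Gamma(x-\ell)}\ell+\varphi_\ell(x),\qquad\varphi_\ell=\frac{\Sigma-\Sigma(x_0)}\ell\,\mathbf 1_{[x_0,x_0+\ell]}\ge0.$$
The first term is the mixture of the uniform laws on $[y,y+\ell)$ with weights $d\Gamma(y)$. The remainder $\varphi_\ell$ has mass at most $\kappa(\ell)$.

The law $\beta$ is a mixture of point masses at zeros of $v$ and two-point laws under which $v_S$ has mean zero. For a point mass, take $g'=g$.

For a two-point law, write its steps as $\delta v_s=a>0$ and $\delta v_{s'}=-b<0$. Their probabilities are $b/\ell$ and $a/\ell$, where $\ell=a+b\le2\delta$. If $g$ is drawn from $[y,y+\ell)$, set
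$$(S,g')=(s,g+a)\ \text{ when }g<y+b,\qquad(S,g')=(s',g-b)\ \text{ otherwise}.$$
This exchanges two subintervals, so it preserves the uniform law. If $g$ is drawn from the remainder, set $g'=g$ and draw $S$ independently from the two-point law. This proves the first claim.

For the second claim, output $S=s_0$ on the remainder. Divide the weight of each two-point law by one minus its remainder mass. With $\kappa=\kappa(2\delta)$, the added weight is at most $(1-\beta_{s_0})\kappa/(1-\kappa)\le\beta_{s_0}$. Subtract it from the point mass at $s_0$. The law of $S$ is unchanged. ∎

**Lemma 6.** *If $v$ is Diophantine and $\beta$ has positive entries, there is $\delta_0>0$ such that, for $0\le\delta\le\delta_0$, the variables in Lemma 5 can be chosen with $g'=g+\delta v_S$ almost surely.*

*Proof.* Start from the first construction above, with a fixed decomposition of $\beta$. Let $f_s$ be the density of $g$ on $\{S=s\}$. Since $\Gamma'$ is a Riemann sum for an integral of $\varphi'$, we have $\Gamma'=\varphi+\mathcal O(\ell)$ uniformly. Hence $f_s=\beta_s\varphi+\mathcal O(\delta)$.

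We will correct the defect
$$Z=\varphi-\sum_sf_s(\cdot-\delta v_s).$$
It is a weighted sum of the functions $\varphi_\ell-\frac b\ell\varphi_\ell(\cdot-a)-\frac a\ell\varphi_\ell(\cdot+b)$. So it is supported in $[-3\delta,3\delta]$, and $\int Z=\int xZ=0$.

Both $\varphi_\ell$ and $\varphi_\ell'$ vanish at the ends of their support. By (13) and three integrations by parts, for small $\delta$,
$$\sup|Z|\le e^{-c/\delta^2},\qquad|\hat Z(u)|\le e^{-c/\delta^2}|u|^{-3},$$
where $\hat Z$ is the Fourier transform.

Put $a_2=\delta(v_2-v_1)$ and $a_3=\delta(v_3-v_1)$. By reflection we may assume $a_2>0$. We solve
$$\chi(x-a_3)-\chi(x)=\sum_{j\in\mathbb Z}Z(x+ja_2)$$
for an $a_2$-periodic function $\chi$ of mean zero. The right side has mean zero, and its $j$th Fourier coefficient is $\mathcal O(e^{-c/\delta^2}|j|^{-3})$. The corresponding divisor has modulus $2|\sin(\pi ja_3/a_2)|\ge c|j|^{-3/2}$. So the Fourier series of $\chi$ converges absolutely, and $\sup|\chi|\le Ce^{-c/\delta^2}$.

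Define
$$\chi_3=\chi\mathbf 1_{[0,a_2)},\qquad\tilde Z=Z-\chi_3(\cdot-a_3)+\chi_3,\qquad\chi_2=-\sum_{j\ge0}\tilde Z(\cdot-ja_2).$$
The $a_2$-periodization of $\tilde Z$ vanishes. Hence $\chi_2$ and $\chi_3$ are supported in $[-4\delta,4\delta]$ and bounded by $Ce^{-c/\delta^2}$. They satisfy
$$Z=\chi_2(\cdot-a_2)-\chi_2+\chi_3(\cdot-a_3)-\chi_3.$$
We have $\int\chi_3=0$, and taking first moments gives $\int\chi_2=0$.

Add $\chi_s(\cdot+\delta v_1)$ to $f_s$ for $s=2,3$, and subtract both functions from $f_1$. The densities stay nonnegative for small $\delta$, because $f_s\ge c$ near the origin. Their sum and their masses are unchanged, while $\sum_sf_s(\cdot-\delta v_s)$ becomes $\varphi$. ∎

### B. Reduction to two nearby parameters

Suppose that one of (4), (5) fails for uncountably many $\tau$, on rectangles $D^\tau$. Each of the following can be chosen from a countable set, so we may assume that it is the same for uncountably many $\tau$:

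- the objects $t_1,U,\mathbf s$ of Lemma 3;
- the constant $C_0$ in the state bound and, in setting (c), the value of $\gamma$;
- when (5) fails, an interval containing $\tau$, a mode $\bar s$ and $c_0>0$ such that $\|L_{\bar s}^{\theta^\tau}-L_{\bar s}^{\theta^{\tau'}}\|\ge c_0|\tau-\tau'|$ for all pairs in that interval.

Fix a small $c_1>0$, depending only on these common data and on $H,R,v$. We may further assume a common $T_0$ after which the ratio in the failing statement is at most $c_1$ on $D^\tau$.

An uncountable set contains pairs $\tau>\tau'$ with $h=\tau-\tau'$ arbitrarily small. In setting (a), put $\delta_0=1$. In setting (b), take $\delta_0$ from Lemma 6, valid for all rows of $H$. In both, let $T$ be the largest time with $C_0h\le\delta_0\psi_T$. Then $T\to\infty$ as $h\to0$, and
$$\psi_T\le4C_0h/\delta_0. \tag{14}$$
In setting (c), we fix a small $h$ and then let $T\to\infty$.

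### C. Two noise paths with the same observations

We construct $(w,w',\xi,s)$ jointly. Let $x_t$ be the trajectory under $\theta^\tau$ driven by $\omega=(w,\xi,s)$. Let $\check x_t=x_t$ if the state bound holds at time $t$, and $\check x_t=0$ otherwise. We aim for
$$w_t'=w_t+hv_{s_t}\check x_t,\qquad t\le T. \tag{15}$$
If $\omega\in D^\tau$ and (15) holds, induction in (1) shows that $\omega'=(w',\xi,s)$ produces the same observations under $\theta^{\tau'}$.

*Initial segment.* Set $s_{1:t_1}=\mathbf s$, draw $(w,\xi)_{1:t_1}$ conditionally on $U$, and define $w'_{1:t_1}$ by (15). The map from $(w,\xi)$ to $(w',\xi)$ shifts each coordinate by a function of earlier ones, so it is a bijection preserving Lebesgue measure. It moves points of $U$ by $\mathcal O(h)$. The conditional density is continuous in the interior of $U$, so the total variation distance between the two initial laws tends to zero with $h$.

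*Settings (a) and (b).* For $t_1<t\le T$, apply Lemma 5 or Lemma 6, respectively, with $\beta$ equal to row $s_{t-1}$ of $H$ and $\delta=h\|\check x_t\|$. Set $s_t=S$. Use $g,g'$ as the components of $w_t,w'_t$ along $\check x_t$, or along $e_1$ if $\check x_t=0$. Give them a common independent Gaussian orthogonal component, and draw $\xi_t$ independently. After time $T$, take $w'=w$ and continue the chain independently.

In (a), $\delta\le1/\sqrt{\log T}$, so (15) fails with probability at most $T\kappa(2/\sqrt{\log T})\to0$. In (b), $\delta\le\delta_0$, so (15) holds almost surely.

*Setting (c).* Let $v_{s_0}=0$, and let $H_*>0$ be the smallest entry of $H$. For a threshold $K$ chosen below, put $b_t=\mathbb P(V_t\le K\mid s_{1:t-1})$ under the law constructed so far. Suppose that $b_t\ge1-H_*/2$.

If $V_t>K$, set $s_t=s_0$ and draw $w_t'=w_t$ and $\xi_t$ afresh. Otherwise proceed as above, with
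$$\beta_s=H_{s_{t-1}s}/b_t\quad(s\ne s_0),\qquad\beta_{s_0}=1-\sum_{s\ne s_0}\beta_s\ge H_*/2.$$
We still have $\sum_s\beta_sv_s=0$. Since $\delta\le hC_0K$, the exact version of Lemma 5 applies for small $h$. Given $s_{1:t-1}$ alone, the law of $s_t$ is row $s_{t-1}$ of $H$.

It remains to choose $K$. Fix $q\ge1$ with $H_*^{-1/q}\gamma<1$, and let $m_t$ be the largest value of $\mathbb E[V_t^q\mid s_{1:t-1}]^{1/q}$. Conditioning on one more mode increases the expectation of a nonnegative variable by at most the factor $1/H_*$. Minkowski's inequality gives
$$m_{t+1}\le H_*^{-1/q}(\gamma m_t+C).$$
So, as long as the construction runs, $m_t\le\bar m$ for a constant independent of $K$ and $h$. Choose $K$ with $(\bar m/K)^q\le H_*/2$. Markov's inequality gives $b_t\ge1-H_*/2$, which closes the induction.

In all three settings, after time $t_1$, each of $(w_t,\xi_t)$ and $(w_t',\xi_t)$ is standard Gaussian given the past, and $s$ is a Markov chain with matrix $H$. By Lemma 3, for small $h$, the event
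$$\{\omega\in D^\tau,\ \omega'\in D^{\tau'},\ \text{(15) holds}\} \tag{16}$$
has probability at least $1/2$.

### D. The contradiction

On (16) the two estimates coincide, so their errors sum to at least $\|\theta^\tau-\theta^{\tau'}\|=h$. Suppose that (4) fails. In (a) and (b), this gives $h\le2c_1\psi_T$, contradicting (14) for small $c_1$. In (c), both errors tend to zero while $h$ is fixed, again a contradiction.

Suppose that (5) fails. Choose a unit vector $f$ with
$$\|(L_{\bar s}^{\theta^\tau}-L_{\bar s}^{\theta^{\tau'}})x\|\ge c_0h|f^\intercal x|\quad\text{for all }x.$$
For $t>t_1$, given the past and $\xi_t$, the noise $w_t$ is standard Gaussian and $x_{t+1}-w_t$ takes one of $d$ known values. A union bound gives $\mathbb P(|f^\intercal x_{t+1}|\le\eta)\le d\eta$.

Take $\eta=\rho_{\bar s}/(40d)$. By Markov's inequality, with probability at least $0.9$, at most $\rho_{\bar s}T/4$ times in $(t_1+1,T]$ have $|f^\intercal x_t|\le\eta$. With probability tending to one, mode $\bar s$ occurs at least $\rho_{\bar s}T/2$ times in that interval. At some point of (16), therefore,
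$$\mathcal E_T(\theta^\tau,\omega)+\mathcal E_T(\theta^{\tau'},\omega')\ge c\sum_{t\le T}\|(L^{\theta^\tau}_{s_t}-L^{\theta^{\tau'}}_{s_t})x_t\|^2\ge c_2h^2T,$$
where $c_2>0$ depends only on $c_0,H,R$. In (a) and (b), the left side is at most $2c_1T\psi_T^2$, contradicting (14) for small $c_1$. In (c), it is $o(T)$, a contradiction. ∎

## Appendix V: Proof of Theorem 3

Run Algorithm 1 with the fixed choices $M_k=2^{\alpha k}$, $N_k=p\lceil2^{\sqrt k}\rceil$ and $\delta_k=k/M_k$. Replace (2) and (3) by the single test
$$\operatorname{avg}_{I_k}\|w^\vartheta_t\|\le2\sqrt n.$$
The windows are growing, so the true noise eventually passes this test by Chebyshev's inequality and Borel–Cantelli. The proofs of (8), (9) and (11) still apply, because $\delta_k\to0$ and $M_k\gamma^{2^{k-2}}$ is bounded.

For $\vartheta\in\mathcal C_k$ and $\Delta=\vartheta-\theta$, we have $\operatorname{avg}_{I_k}\|\Delta_{s_t}z_t\|\le4\sqrt n$. The same bound holds for the family $\Delta^{[s]}$ obtained by setting all blocks other than $s$ to zero. As in (12),
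$$\operatorname{dist}(\Delta^{[s]},\mathcal K)\le C/M_k+o(1)\|\Delta_s\|.$$
No column of $H$ vanishes, so $\mathcal K$ contains no nonzero family with a single nonzero block. The left side is therefore at least $c\|\Delta_s\|$. Hence $\|\Delta\|\le C/M_k$, and every late episode is certified.

Since $G_t$ is bounded, (9) gives $\|x_t\|\le Ct^\alpha$. It also bounds the sum of $\|x_t\|^2$ over episode $k$ by $C(2^k+M_k^2N_k)=\mathcal O(2^k)$. The pseudo-regret of the episode is thus
$$\mathcal O\big(M_k^2N_k+2^k/M_k^2\big)=\mathcal O\big(2^{(1-2\alpha)k}\big),$$
because $\alpha<1/4$. Summing over episodes completes the proof. ∎
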